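# Convex Ordering and Lower Bounds for the Error of Real, Complex and Quaternion Randomized SVD

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how far the error bounds for the randomized quaternion SVD can be improved on a given matrix. We consider the projection error with $\ell$ Gaussian samples, where $\ell$ is less than the rank and no power scheme is used. For fixed singular values, the expected error in every unitarily invariant norm does not increase from the real to the complex to the quaternion case. All three are bounded below, with constant one, by the norm of an explicit vector obtained by differentiating a polynomial $\ell$ times. The same inequalities hold for every nondecreasing convex function of the error. Over the quaternions, the expected error is at most 4 times the lower bound in every such norm, and at most 2.05 times it in the spectral norm. Over the reals no such constant exists. The proofs rest on a monotonicity theorem for random matrices: the expectation of every symmetric convex function of a row of the $\beta$-corners process is nonincreasing in $\beta$.

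**Keywords:** randomized quaternion SVD; lower bound; convex order; $\beta$-corners process; majorization.

## 1 Introduction

A color image can be stored as a quaternion matrix and compressed by a low-rank approximation. Liu, Ling and Jia [1] compute such an approximation by drawing a quaternion Gaussian matrix $\Omega$ with $\ell=k+p$ columns and forming an orthonormal basis $Q$ of the range of $A\Omega$. Write $R=A-QQ^*A$ and $\tau_k=(\sum_{j>k}\sigma_j^2)^{1/2}$. For $p\ge1$, their Theorems 1 and 2 give

$$
\mathsf E\|R\|_F\le\Big(1+\frac{4k}{4p+2}\Big)^{1/2}\tau_k,\qquad
\mathsf E\|R\|_2\le\Big(1+3\sqrt{\frac{k}{4p+2}}\Big)\sigma_{k+1}+\frac{3\mathrm e\sqrt{4k+4p+2}}{2p+2}\,\tau_k. \tag{1.1}
$$

Later quaternion algorithms [3, 4] build on this analysis. Its model is the work of Halko, Martinsson and Tropp [2, Theorem 10.6], who proved for real matrices and $k,p\ge2$ that

$$
\mathsf E\|R\|_2\le\Big(1+\sqrt{\frac{k}{p-1}}\Big)\sigma_{k+1}+\frac{\mathrm e\sqrt{k+p}}{p}\,\tau_k. \tag{1.2}
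$$

Sharpness has mostly been studied in the worst case over spectra. Witten and Candès [5] identified the worst spectral error over the reals. Epperly and Webber [6] found the exact worst mean square Frobenius error over the real and complex numbers, and pointed out that the overestimate on a particular spectrum is not well understood. For a prescribed spectrum, there are formulas for the mean square Frobenius error that hold approximately under a stable rank condition [7], or asymptotically [8].

Three questions arise from (1.1) and (1.2).

- *Do quaternions lose accuracy?* For $p\ge3$, the spectral bound in (1.1) is larger than (1.2). We show that the true errors are ordered the other way, for every spectrum and every unitarily invariant norm.
- *What limits further improvement?* The three fields belong to a monotone family whose endpoint is deterministic. This endpoint is a lower bound on every matrix.
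- *How close is the quaternion algorithm to that limit?* Its expected error is within a factor of 4 in every unitarily invariant norm. Moreover, the whole vector of singular values of $R$ stays close to the deterministic one.

The closest earlier work on the underlying random matrix problem is that of Gorin and Marcus [9]. They proved that, as $\beta\to\infty$, the $\beta$-corners process converges to the zeros of the derivatives of a polynomial. We prove that this convergence is monotone in convex order. For a row with a single entry, our statement follows from the theorem of Letac and Piccioni [10] on Dirichlet means. That entry is linear in the Dirichlet weights, whereas the functions needed for longer rows are not even convex in the weights (Example 1). Baslingker [11] compares the rescaled largest eigenvalues of classical $\beta$-ensembles in a different order, stochastic domination. We know of no earlier convex ordering for general rows and spectra.

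Section 2 collects preliminaries, and Section 3 relates the residual to the corners process. Section 4 states and proves the main results. Section 5 gives examples.

We write $\mathbb F_1,\mathbb F_2,\mathbb F_4$ for the reals, complex numbers and quaternions. The coordinate vectors are $\delta_i$, and $|w|=\sum_iw_i$ for a nonnegative vector $w$. Also $x_+=\max(x,0)$, and $e_j$ is the $j$th elementary symmetric polynomial.

## 2 Preliminaries

### 2.1 Gaussian sampling and the residual

Quaternion matrices have singular value decompositions, and Hermitian quaternion matrices are unitarily diagonalizable with real eigenvalues [14]. A matrix over $\mathbb F_\beta$ is *Gaussian* if all its real components are independent $N(0,1)$ variables. Its law is unitarily invariant.

Throughout, $A$ is a matrix over $\mathbb F_\beta$ of rank $n$, with nonzero singular values $\sigma_1\ge\dots\ge\sigma_n$. We fix $1\le\ell<n$ and put $d=n-\ell$. For Gaussian $\Omega$ with $\ell$ columns, let

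$$
s^{(\beta)}=(s_1\ge\dots\ge s_d)
$$

be the nonzero singular values of $R=A-QQ^*A$. By the thin SVD and unitary invariance, their law is unchanged if $A$ is replaced by $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_n)$.

A *gauge* is a norm $N$ on $\mathbb R^n$ that is invariant under permutations and sign changes, normalized by $N(\delta_1)=1$. Shorter vectors are padded with zeros. Up to scaling, the unitarily invariant norms are the gauges of the singular values. For a matrix $B$, we write $N(B)$ for the gauge of its singular values.

A function $\psi:(0,\infty)\to\mathbb R$ is a *loss* if $y\mapsto\psi(\mathrm e^y)$ is nondecreasing and convex. Examples are all nondecreasing convex functions, all positive powers, and the logarithm.

### 2.2 Majorization

We write $x\prec y$ if $x$ and $y$ have the same sum and, for every $r$, the sum of the $r$ largest entries of $x$ is at most that of $y$. For a compact interval $J$, let $\mathcal C_m$ be the class of continuous, convex, permutation invariant functions on $J^m$. We use two standard facts [15].

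- If $x\prec y$ and $\phi\in\mathcal C_m$, then $\phi(x)\le\phi(y)$.
- If $\phi\in\mathcal C_m$, then $\phi$ applied to the eigenvalues is a convex function on the real symmetric matrices with spectrum in $J$. This follows from the first fact and Ky Fan's inequality.

**Lemma 1.** *Let $N$ be a gauge, $\psi$ a loss and $J\subset(0,\infty)$. Then $x\mapsto\psi\big(N(x_1^{-1/2},\dots,x_d^{-1/2})\big)$ belongs to $\mathcal C_d$.*

*Proof.* We have $\log N(\mathrm e^{y_1},\dots,\mathrm e^{y_d})=\max_z\log\sum_jz_j\mathrm e^{y_j}$, where $z$ runs over the nonnegative unit vectors of the dual norm on $\mathbb R^d$. This function is convex and nondecreasing in each $y_j$. Substitute the convex functions $y_j=-\frac12\log x_j$, and compose with $y\mapsto\psi(\mathrm e^y)$. ∎

## 3 The residual and the corners process

For $\mu\in\mathbb R^n$ and nonzero $w\in[0,\infty)^n$, compress $\operatorname{diag}(\mu)$ to the orthogonal complement of $(\sqrt{w_1},\dots,\sqrt{w_n})$. Let $\nu(\mu,w)\in\mathbb R^{n-1}$ list the eigenvalues of the compression in increasing order. By Cramer's rule,

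$$
\prod_j(x-\nu_j)=\frac1{|w|}\sum_iw_i\prod_{k\ne i}(x-\mu_k),\qquad
\sum_j\nu_j=\sum_i\mu_i-\frac{\langle w,\mu\rangle}{|w|}. \tag{3.1}
$$

The map $\nu$ is continuous and is unchanged when $w$ is rescaled. If $\mu$ is increasing, Cauchy interlacing gives $\mu_j\le\nu_j\le\mu_{j+1}$.

**Definition 1.** Let $0<\beta\le\infty$. Starting from $\mu$, apply the map $x\mapsto\nu(x,w)$ a total of $\ell$ times. For finite $\beta$, draw $w$ independently at each step from the Dirichlet distribution with all parameters $\beta/2$. For $\beta=\infty$, use equal weights. Denote the result by $X^{(\beta)}(\mu)\in\mathbb R^d$.

This is the classical construction of the row of length $d$ in the $\beta$-corners process with top row $\mu$; see [9] and [16, Chapter 4]. By (3.1), $X^{(\infty)}$ lists the zeros of the $\ell$th derivative of $\prod_i(x-\mu_i)$.

**Definition 2.** Let $P(x)=\prod_{i=1}^n(1-\sigma_i^2x)$, and let $0<\xi_1\le\dots\le\xi_d$ be the zeros of $P^{(\ell)}$. Put

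$$
\rho=(\rho_1,\dots,\rho_d),\qquad \rho_j=\xi_j^{-1/2}.
$$

Thus $\xi=X^{(\infty)}(\mu)$ when $\mu_i=\sigma_i^{-2}$.

**Lemma 2.** *For $\beta=1,2,4$ and $\mu_i=\sigma_i^{-2}$, the vector $(s_1^{-2},\dots,s_d^{-2})$ has the law of $X^{(\beta)}(\mu)$.*

*Proof.* Take $A=\Sigma$, and let the columns of $W$ be an orthonormal basis of the orthogonal complement of the range of $\Omega$. The columns of $\Sigma^{-1}W$ span the orthogonal complement of the range of $\Sigma\Omega$. Hence

$$
R^*R=\Sigma(I-QQ^*)\Sigma=W(W^*\Sigma^{-2}W)^{-1}W^*.
$$

So the $s_j^{-2}$ are the eigenvalues of the compression $W^*\Sigma^{-2}W$.

Perform this compression one column of $\Omega$ at a time. Given the earlier columns, the coordinates $z_i$ of the next column along an orthonormal eigenbasis of the current compression are independent Gaussians. Multiplying each eigenvector on the right by a suitable unit scalar replaces $z_i$ by $|z_i|$. The vectors remain eigenvectors because the eigenvalues are real.

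The next compression is therefore given by $\nu$ with weights $|z_i|^2$. These are independent $\chi^2_\beta$ variables, so after normalization they are Dirichlet with parameters $\beta/2$. ∎

## 4 Error analysis

### 4.1 Main results

**Theorem 1** (Lower bound and comparison of the three fields). *For all singular values $\sigma_1\ge\dots\ge\sigma_n>0$, every $1\le\ell<n$, every gauge $N$ and every loss $\psi$,*

$$
\psi(N(\rho))\le\mathsf E\,\psi(N(s^{(4)}))\le\mathsf E\,\psi(N(s^{(2)}))\le\mathsf E\,\psi(N(s^{(1)})). \tag{4.1}
$$

**Theorem 2** (Tightness over the quaternions). *In the setting of Theorem 1, let $s=s^{(4)}$ and $c=1+\sqrt2$. Then*

$$
\mathsf E\sum_{j=1}^d(s_j-\rho_j)^2\le c\,\rho_1^2, \tag{4.2}
$$

$$
N(\rho)\le\mathsf E\,N(R)\le\min\Big\{4N(\rho),\ \big(\sqrt{N(\rho)}+\sqrt{c\rho_1}\,\big)^2\Big\}, \tag{4.3}
$$

*and $\rho_1\le\mathsf E\|R\|_2\le2.05\,\rho_1$.*

**Theorem 3** (Convex order for the corners process). *Let $\mu\in J^n$, $1\le\ell<n$ and $\phi\in\mathcal C_{n-\ell}$. Then $\beta\mapsto\mathsf E\,\phi(X^{(\beta)}(\mu))$ is nonincreasing on $(0,\infty]$.*

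Equality holds throughout (4.1) when all $\sigma_i$ are equal. By (4.3), the ratio of the expected quaternion error to its lower bound also tends to one whenever $N(\rho)/\rho_1\to\infty$. The right side of (4.2) has no dimensional factor, although the sum includes every singular value of the residual.

### 4.2 Statistical analysis of one compression

We first show that adding mass to one weight, chosen with probability proportional to that weight, spreads the eigenvalues out on average.

**Lemma 3.** *Let $n\ge2$, $\mu\in J^n$, $w\in[0,\infty)^n\setminus\{0\}$ and $\varepsilon\ge0$. Then*

$$
\nu(\mu,w)\prec\sum_i\frac{w_i}{|w|}\,\nu(\mu,w+\varepsilon\delta_i). \tag{4.4}
$$

*Consequently, for every $\phi\in\mathcal C_{n-1}$,*

$$
\phi(\nu(\mu,w))\le\sum_i\frac{w_i}{|w|}\,\phi(\nu(\mu,w+\varepsilon\delta_i)). \tag{4.5}
$$

*Proof.* Inequality (4.5) follows from (4.4) by Section 2.2 and convexity. The two vectors in (4.4) have equal sums, by (3.1) and the identity

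$$
\sum_i\frac{w_i}{|w|}\cdot\frac{\langle w,\mu\rangle+\varepsilon\mu_i}{|w|+\varepsilon}=\frac{\langle w,\mu\rangle}{|w|}.
$$

This settles $n=2$. We continue by induction on $n$. By symmetry and continuity, assume $\mu_1<\dots<\mu_n$.

Fix $1\le r\le n-1$ and define

$$
S(w)=\sum_{j\ge r}\big(\nu_j(\mu,w)-\mu_r\big)=\sum_j\big(\nu_j(\mu,w)-\mu_r\big)_+. \tag{4.6}
$$

The two expressions agree by interlacing. Put

$$
D(w,\varepsilon)=\sum_iw_i\,[S(w+\varepsilon\delta_i)-S(w)],\qquad D(0,\varepsilon)=0.
$$

Both vectors in (4.4) are increasing, so it suffices to prove $D\ge0$ for each $r$. Since $S$ is bounded, $D$ is continuous on $[0,\infty)^{n+1}$. It is also homogeneous of degree one.

*The boundary of the orthant.* If $\varepsilon=0$ or $w=0$, then $D=0$. Suppose that $w\ne0$ and $w_k=0$. The term $i=k$ of $D$ vanishes. In every other term, (3.1) shows that each list of eigenvalues consists of $\mu_k$ together with the list obtained after deleting coordinate $k$. The contribution of $\mu_k$ to the second expression in (4.6) cancels in $D$. Now apply (4.5) in dimension $n-1$ with $\phi(x)=\sum_j(x_j-\mu_r)_+$. This gives $D\ge0$.

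*A differential equation in the interior.* Suppose that all $w_i>0$. Then $x=\nu_j(\mu,w)$ is the simple root in $(\mu_j,\mu_{j+1})$ of $\sum_iw_i/(x-\mu_i)=0$, and is smooth in $w$. Write $u_i=1/(x-\mu_i)$ and $a_m=\sum_iw_iu_i^m$. Implicit differentiation gives

$$
\partial_ix=\frac{u_i}{a_2},\qquad \partial_i^2x=-\frac{2u_i^3}{a_2^2}+\frac{2a_3u_i^2}{a_2^3}.
$$

Let $\mathcal L=\sum_kw_k\partial_k^2$. Then $\mathcal Lx=-2a_3/a_2^2+2a_3/a_2^2=0$. By the first expression in (4.6), $\mathcal LS=0$.

Since $S$ is homogeneous of degree zero, Euler's identity gives

$$
\mathcal L(|w|S)=2\sum_iw_i\partial_iS+|w|\mathcal LS=0.
$$

Next let $S_i(w,\varepsilon)=S(w+\varepsilon\delta_i)$, so that $\partial_iS_i=\partial_\varepsilon S_i$. The equation $\mathcal LS=0$ at the point $w+\varepsilon\delta_i$ reads $\mathcal LS_i+\varepsilon\partial_\varepsilon^2S_i=0$. Therefore

$$
\mathcal L(w_iS_i)=2w_i\partial_iS_i+w_i\mathcal LS_i=(2\partial_\varepsilon-\varepsilon\partial_\varepsilon^2)(w_iS_i).
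$$

Summing over $i$, we obtain

$$
\mathcal MD=0,\qquad \mathcal M=\sum_kw_k\partial_k^2+\varepsilon\partial_\varepsilon^2-2\partial_\varepsilon. \tag{4.7}
$$

*The minimum principle.* Suppose that the minimum of $D$ on the simplex $|w|+\varepsilon=1$ is $-\gamma<0$. By the boundary case, it is attained at a point whose coordinates are all positive. By homogeneity,

$$
\widetilde D=D+\gamma(|w|+\varepsilon)
$$

is nonnegative on the whole orthant and vanishes at that point. Its first derivatives vanish there and its pure second derivatives are nonnegative, so $\mathcal M\widetilde D\ge0$ at that point. But (4.7) gives $\mathcal M\widetilde D=-2\gamma<0$. This contradiction proves $D\ge0$. ∎

The next lemma turns (4.5) into monotonicity in the Dirichlet parameter. Let $\mathsf E_\theta$ denote expectation under the density proportional to $\prod_iw_i^{\theta-1}$ on the simplex $|w|=1$.

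**Lemma 4.** *Let $\Phi$ be continuous on the simplex. Suppose that, for all $w$ and all $0<t<1$,*

$$
K_t\Phi(w):=\sum_iw_i\,\Phi\big((1-t)w+t\delta_i\big)\ge\Phi(w).
$$

*Then $\theta\mapsto\mathsf E_\theta\Phi$ is nonincreasing on $(0,\infty)$.*

*Proof.* Fix $\theta$, and subtract a constant from $\Phi$ so that $\mathsf E_\theta\Phi=0$. Differentiating the density shows that the derivative at this $\theta$ equals $\mathsf E_\theta[\Phi(v)\sum_i\log v_i]$. We show that it is nonpositive.

In the $i$th term of $\mathsf E_\theta K_t\Phi$, substitute $v=(1-t)w+t\delta_i$. The new domain is $v_i\ge t$, and $dw=(1-t)^{-(n-1)}dv$. This gives

$$
0\le(1-t)^{n\theta}\,\mathsf E_\theta K_t\Phi=\mathsf E_\theta\Big[\Phi(v)\sum_iv_i\,(1-t/v_i)_+^\theta\Big].
$$

Multiply by $t^{-2}$ and integrate over $\eta<t<1$, where $0<\eta<1$. We obtain

$$
0\le\mathsf E_\theta\Big[\Phi(v)\sum_iH(\eta/v_i)\Big],\qquad H(x)=\int_x^\infty\frac{(1-u)_+^\theta}{u^2}\,du. \tag{4.8}
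$$

Write $H(x)=1/x+\theta\log x+h(x)$. On $(0,1)$, the derivative $h'(x)=[1-\theta x-(1-x)^\theta]/x^2$ is bounded. Hence $h$ is bounded there and has a finite limit at $0$. For $x\ge1$ we have $h(x)=-1/x-\theta\log x$. It follows that $|h(\eta/v_i)|\le C_\theta+\theta|\log v_i|$, which is integrable and independent of $\eta$.

Since $\sum_iv_i=1$,

$$
\sum_iH(\eta/v_i)=\frac1\eta+n\theta\log\eta-\theta\sum_i\log v_i+\sum_ih(\eta/v_i).
$$

Constants contribute nothing to (4.8), because $\mathsf E_\theta\Phi=0$. The last sum tends to a constant as $\eta\to0$, so its contribution tends to zero by dominated convergence. Thus $-\theta\,\mathsf E_\theta[\Phi\sum_i\log v_i]\ge0$. ∎

**Remark 1.** On scale invariant functions, $\mathcal L$ is the generator of the Wright–Fisher diffusion, up to a time change. The operator $K_t$ is a step of a Pólya urn, and also a jump of the generalized Fleming–Viot processes of Bertoin and Le Gall [13]. The weight $t^{-2}$ was suggested by Pitman's coagulation identities for Poisson–Dirichlet laws [12]. The proofs above use no results from these papers.

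### 4.3 A mean square estimate for quaternion sampling

Put $\lambda_i=\sigma_i^2$ and $e_j=e_j(\lambda)$. For $0\le j<n$, the reciprocals of the zeros of $P^{(j)}$ sum to

$$
G_j:=-\frac{P^{(j+1)}(0)}{P^{(j)}(0)}=(j+1)\frac{e_{j+1}}{e_j}. \tag{4.9}
$$

In particular $G_\ell=\sum_j\rho_j^2$. This quantity is also the mean square error of volume sampling [17]. Let $F_j(\lambda)$ denote $\mathsf E\|R\|_F^2$ with $j$ quaternion Gaussian samples, so that $F_0=e_1$.

**Lemma 5.** *For $1\le\ell<n$, we have $F_\ell\le(2\ell+1)e_{\ell+1}/e_\ell$ and $F_\ell\le G_{\ell-1}$.*

*Proof.* We use a leave-one-out argument; compare [7]. Write $a:b=ab/(a+b)$, which is increasing and concave in $b$. Let $\lambda^{(i)}$ be $\lambda$ with entry $i$ deleted.

Take $A=\Sigma$, and let $\omega_i^*$ be row $i$ of $\Omega$. Put

$$
M_i=\sum_{k\ne i}\lambda_k\omega_k\omega_k^*,\qquad q_i=\omega_i^*M_i^{-1}\omega_i.
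$$

The matrix $M_i$ is invertible almost surely, since $n-1\ge\ell$. The Sherman–Morrison formula gives

$$
(R^*R)_{ii}=\lambda_i-\lambda_i^2\,\omega_i^*(M_i+\lambda_i\omega_i\omega_i^*)^{-1}\omega_i=\lambda_i:q_i^{-1}.
$$

Since $M_i$ is independent of $\omega_i$ and has a unitarily invariant law,

$$
\mathsf Eq_i^{-1}=\mathsf E\|\omega_i\|_2^{-2}\cdot\mathsf E\big[1/(M_i^{-1})_{\ell\ell}\big].
$$

The first factor is $1/(4\ell-2)$, because $\|\omega_i\|_2^2\sim\chi^2_{4\ell}$. For the second, note that $M_i$ is the Gram matrix of $\Sigma\Omega$ with row $i$ deleted. So $1/(M_i^{-1})_{\ell\ell}$ is the squared distance from the last column of that matrix to the span of the others. Its mean is $4F_{\ell-1}(\lambda^{(i)})$. Jensen's inequality now yields

$$
F_\ell(\lambda)\le\sum_i\Big(\lambda_i:\frac{2F_{\ell-1}(\lambda^{(i)})}{2\ell-1}\Big). \tag{4.10}
$$

For $1\le j<n$, let $\kappa_{ij}=e_j(\lambda^{(i)})/e_{j-1}(\lambda^{(i)})$. From $e_j=e_j(\lambda^{(i)})+\lambda_ie_{j-1}(\lambda^{(i)})$ we get

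$$
\lambda_i:\kappa_{ij}=\frac{\lambda_ie_j(\lambda^{(i)})}{e_j}\le\frac{e_{j+1}}{e_j},\qquad
\sum_i(\lambda_i:\kappa_{ij})=G_j,\qquad
\sum_i\frac{\lambda_i}{\lambda_i+\kappa_{ij}}=j. \tag{4.11}
$$

We prove both bounds by induction on $\ell$, for all $n$ and $\lambda$ at once. The first is an equality at $\ell=0$. If it holds at $\ell-1$, then (4.10), concavity and (4.11) give

$$
F_\ell\le\sum_i(\lambda_i:2\kappa_{i\ell})\le\sum_i(\lambda_i:\kappa_{i\ell})\Big(1+\frac{\lambda_i}{\lambda_i+\kappa_{i\ell}}\Big)\le G_\ell+\ell\,\frac{e_{\ell+1}}{e_\ell}.
$$

This is the first bound.

The second bound at $\ell=1$ is $F_1\le e_1$, which is clear. For $\ell\ge2$, the induction hypothesis gives $F_{\ell-1}(\lambda^{(i)})\le(\ell-1)\kappa_{i,\ell-1}$. By (4.10) and (4.11), $F_\ell\le\sum_i(\lambda_i:\kappa_{i,\ell-1})=G_{\ell-1}$. ∎

**Lemma 6.** *For $1\le\ell<n$, we have $F_\ell-G_\ell\le(1+\sqrt2)\rho_1^2$.*

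*Proof.* Scale so that $\rho_1=1$, and put $g=G_{\ell-1}-G_\ell$. By Lemma 5, $F_\ell-G_\ell\le\min\{G_\ell,g\}$.

Let $y_1\ge y_2\ge\cdots$ be the reciprocals of the zeros of $P^{(\ell-1)}$. Put $\alpha_i=y_i/G_{\ell-1}$, so that $\sum_i\alpha_i=1$. Formula (4.9), applied to $\prod_i(1-y_ix)$, gives $G_\ell=2e_2(y)/e_1(y)$. Therefore $g=\sum_i\alpha_iy_i\le y_1$, and we may assume $y_1>2$.

The smallest zero of $P^{(\ell)}$ is $1$. Hence $1/y_1$ is a simple zero of $P^{(\ell-1)}$, and Rolle's theorem gives $y_2<1$. The equation $P^{(\ell)}(1)=0$ becomes $\sum_i\alpha_i/(1-y_i)=0$.

Put $\alpha=\alpha_1$ and $\bar y=\sum_{i\ge2}\alpha_iy_i/(1-\alpha)$. Jensen's inequality gives

$$
\frac{\alpha}{y_1-1}\ge\frac{1-\alpha}{1-\bar y},\qquad\text{that is,}\qquad(1-\alpha)y_1+\alpha\bar y\le1.
$$

In particular $\alpha>1/2$. It follows that

$$
g=\alpha y_1+(1-\alpha)\bar y\le\frac{\alpha}{1-\alpha},\qquad
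G_\ell=\frac{y_1}\alpha-g\le\frac{(1-\alpha^2)y_1}{\alpha}\le1+\frac1\alpha.
$$

The first bound is at most $1+\sqrt2$ when $\alpha\le1/\sqrt2$. The second is at most $1+\sqrt2$ otherwise. ∎

### 4.4 Proofs of Theorems 1–3

**Proof of Theorem 3.** For $\phi\in\mathcal C_{m-1}$ and $\mu\in J^m$, let $T_\beta\phi(\mu)=\mathsf E\,\phi(\nu(\mu,w))$, with $w$ as in Definition 1.

Inequality (4.5) with $\varepsilon=t/(1-t)$ shows that $\Phi(w)=\phi(\nu(\mu,w))$ satisfies the hypothesis of Lemma 4. Hence

$$
T_{\beta'}\phi\le T_\beta\phi\qquad(0<\beta<\beta'\le\infty). \tag{4.12}
$$

The case $\beta'=\infty$ follows by taking a limit, since the Dirichlet weights converge in probability to equal weights.

Next we check that $T_\beta\phi\in\mathcal C_m$. For fixed $w$, the compression of $\operatorname{diag}(\mu)$ is linear in $\mu$. By Section 2.2, $\phi(\nu(\mu,w))$ is therefore convex in $\mu$. Averaging preserves convexity and continuity, and exchangeability of $w$ gives permutation invariance.

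Now let $\phi\in\mathcal C_{n-\ell}$. By (4.12), induction on $\ell$ and positivity of $T_\beta$,

$$
T_{\beta'}^\ell\phi=T_{\beta'}\big(T_{\beta'}^{\ell-1}\phi\big)\le T_\beta\big(T_{\beta'}^{\ell-1}\phi\big)\le T_\beta^\ell\phi.
$$

Since $T_\beta^\ell\phi(\mu)=\mathsf E\,\phi(X^{(\beta)}(\mu))$, the theorem follows. ∎

**Proof of Theorem 1.** Apply Theorem 3 to the function in Lemma 1, with $\mu_i=\sigma_i^{-2}$ and $\beta=1,2,4,\infty$. Lemma 2 and Definition 2 identify the four expectations. ∎

**Proof of Theorem 2.** The lower bounds are cases of Theorem 1. Write $X_j=s_j^{-2}$.

Adding $z\ge0$ to every $\mu_i$ adds $z$ to every entry of $X^{(\beta)}(\mu)$. Lemma 6, applied to the singular values $(\sigma_i^{-2}+z)^{-1/2}$, therefore gives

$$
\mathsf E\sum_jf(X_j)-\sum_jf(\xi_j)\le c\,f(\xi_1) \tag{4.13}
$$

for $f(x)=1/(x+z)$. Since $x^{-1/2}=\pi^{-1}\int_0^\infty z^{-1/2}(x+z)^{-1}dz$, inequality (4.13) also holds for $f(x)=x^{-1/2}$.

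These functions are convex, so $f'(\xi_j)$ is nondecreasing in $j$. Let $\phi(x)$ be the maximum of $\sum_jf'(\xi_j)x_j$ over all rearrangements of $x$. Then $\phi\in\mathcal C_d$, and the maximum is attained at the increasing arrangement. Theorem 3 gives $\mathsf E\sum_jf'(\xi_j)(X_j-\xi_j)\ge0$. Subtracting this from (4.13), we obtain

$$
\mathsf E\sum_j\big[f(X_j)-f(\xi_j)-f'(\xi_j)(X_j-\xi_j)\big]\le c\,f(\xi_1), \tag{4.14}
$$

where every summand is nonnegative.

First take $f(x)=1/x$. The summand is

$$
(s_j-\rho_j^2/s_j)^2=(s_j-\rho_j)^2(1+\rho_j/s_j)^2,
$$

which proves (4.2). Keeping only $j=1$ and putting $Y=s_1/\rho_1$, we get $\mathsf E(Y-1/Y)^2\le c$. The function $(y-1/y)^2$ is convex on $(0,\infty)$, so Jensen's inequality gives

$$
\mathsf EY\le\tfrac12\big(\sqrt c+\sqrt{c+4}\big)<2.05.
$$

Next take $f(x)=x^{-1/2}$. The summand is

$$
B_j=s_j-\frac32\rho_j+\frac{\rho_j^3}{2s_j^2}=\frac{(s_j-\rho_j)^2(2s_j+\rho_j)}{2s_j^2}\ge(\sqrt{s_j}-\sqrt{\rho_j})^2,
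$$

and (4.14) gives $\mathsf EN(B)\le\mathsf E\sum_jB_j\le c\rho_1$.

Gauges are monotone on nonnegative vectors. From $s_j\le\frac32\rho_j+B_j$ and $\rho_1\le N(\rho)$, we get $\mathsf EN(s)\le(\frac32+c)N(\rho)<4N(\rho)$.

Also $s_j\le(\sqrt{\rho_j}+\sqrt{B_j})^2\le(1+t)\rho_j+(1+1/t)B_j$ for every $t>0$. Thus

$$
\mathsf EN(s)\le(1+t)N(\rho)+(1+1/t)c\rho_1.
$$

Minimizing over $t$ completes the proof of (4.3). ∎

Changing the test distribution cannot remove the lower bound. The following rotation argument is the one used in [6].

**Corollary 1** (Arbitrary test matrices). *Let $\Omega$ be a random $n\times\ell$ matrix over $\mathbb F_\beta$ of rank $\ell$, with a law that does not depend on $A$. For every $\Sigma$, gauge $N$ and loss $\psi$, some matrix $A=\Sigma V^*$ with $V$ unitary satisfies $\mathsf E\,\psi(N(R))\ge\psi(N(\rho))$.*

*Proof.* Let $V$ be Haar distributed and independent of $\Omega$. The range of $V^*\Omega$ is uniformly distributed, as is the range of a Gaussian matrix. The average over $V$ of the expected loss therefore equals $\mathsf E\,\psi(N(s^{(\beta)}))$. Apply Theorem 1. ∎

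**Corollary 2** (The coefficients in (1.1)). *Let $\ell=k+p$ with $k,p\ge1$, and use quaternion Gaussian sampling.*

*(i) If $k,p\ge2$, then (1.2) holds for quaternion matrices.*

*(ii) Suppose that $\mathsf E\|R\|_2\le a\sigma_{k+1}+b\tau_k$ for all quaternion matrices, where $a$ and $b$ depend only on $k$ and $p$. Then*

$$
b\ge\sqrt{\frac{k+p+1}{(p+1)(p+2)}}.
$$

*(iii) Suppose that $\mathsf E\|R\|_F\le b'\tau_k$ for all quaternion matrices, where $b'$ depends only on $k$ and $p$. Then $b'\ge\sqrt{1+k/(p+1)}$.*

*Proof.* Part (i) follows from Theorem 1 and (1.2) for the real matrix $\Sigma$.

For (ii) and (iii), take $k$ squared singular values equal to $M$ and $M$ further ones equal to $1/M$. As $M\to\infty$, we have $\tau_k=1$ and $\sigma_{k+1}\to0$. Moreover, $(-M)^{-k}P(x)\to x^k\mathrm e^{-x}$ locally uniformly on $\mathbb C$. By (4.9), $\sum_j\rho_j^2\to(\ell+1)/(p+1)$, and Theorem 1 gives (iii).

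The $\ell$th derivative of $x^k\mathrm e^{-x}$ is $(-1)^pk!\,\mathrm e^{-x}L_k^{(p)}(x)$, where

$$
L_k^{(p)}(x)=\sum_{i=0}^k\binom{k+p}{k-i}\frac{(-x)^i}{i!}
$$

is a Laguerre polynomial. Its zeros $0<\zeta_1<\dots<\zeta_k$ satisfy

$$
\sum_j\zeta_j^{-1}=\frac{k}{p+1},\qquad\sum_j\zeta_j^{-2}=\frac{k(k+p+1)}{(p+1)^2(p+2)},
$$

as one reads from its three lowest coefficients. By Hurwitz's theorem,

$$
\liminf_{M\to\infty}\rho_1^2\ge\zeta_1^{-1}\ge\frac{\sum_j\zeta_j^{-2}}{\sum_j\zeta_j^{-1}}=\frac{k+p+1}{(p+1)(p+2)}.
$$

Since $\rho_1\le\mathsf E\|R\|_2$, part (ii) follows. ∎

For $k\ge2$ and $p\ge3$, part (i) reduces both coefficients of the spectral bound in (1.1). By part (ii), its coefficient of $\tau_k$ can be reduced by at most a factor $3\mathrm e\sqrt{(p+2)/(p+1)}<10$. By part (iii), its Frobenius factor $\sqrt{1+k/(p+\frac12)}$ can be improved by at most half a unit of oversampling.

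**Remark 2.** The algorithm in [1] ends by truncating $QQ^*A$ to a rank-$k$ matrix $\widehat A_k$. Since $(I-QQ^*)(A-\widehat A_k)=R$, our lower bounds also hold for $A-\widehat A_k$. The upper bounds and the comparison of fields concern $R$, as does (1.1).

## 5 Examples

**Example 1** (The Dirichlet law matters). Let $\mu=(1,2,3)$, and choose $w$ uniformly from the three permutations of $(\frac12,\frac12,0)$. The smallest entry of $\nu(\mu,w)$ takes the values $1$, $2$ and $\frac32$, with mean $\frac32$. Equal weights give $2-1/\sqrt3<\frac32$.

For the symmetric convex function $\phi(x)=-\min_jx_j$, we therefore have $\mathsf E\,\phi(\nu(\mu,w))<\phi(\nu(\mu,\mathsf Ew))$. So $\phi\circ\nu$ is not convex in $w$, and the lower bound in Theorem 3 fails for general exchangeable weights.

**Example 2** (Theorem 2 is special to quaternions). Let $n=2$, $\ell=1$ and $\sigma=(M,1)$. Then $s_1^{-2}=w+(1-w)M^{-2}$, where $w\sim\mathrm{Beta}(\beta/2,\beta/2)$. As $M\to\infty$, we have $\rho_1\to\sqrt2$, and monotone convergence gives the following limits.

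| Field | $\lim\mathsf Es_1$ | $\lim\mathsf Es_1^2$ |
|---|---|---|
| real | $\infty$ | $\infty$ |
| complex | $2$ | $\infty$ |
| quaternion | $8/5$ | $3$ |

Whatever the constants, the upper bound in (4.3) fails over the reals, and (4.2) fails over both the real and the complex numbers.

**Example 3** (An unbounded improvement on particular matrices). Let $n=\ell+1$ and $\sigma_j^2=\ell+2-j$. The residual has rank one, and $\xi_1$ is the mean of the $\sigma_j^{-2}$. Hence $\rho_1^2=(\ell+1)/H_{\ell+1}$, where $H_m=\sum_{j\le m}1/j$. Over the quaternions, Theorem 1 and Lemma 5 give

$$
\sqrt{\frac{\ell+1}{H_{\ell+1}}}\le\mathsf E\|R\|_2=\mathsf E\|R\|_F\le\sqrt{\frac{2(\ell+1)}{H_{\ell+1}}}.
$$

For every split $\ell=k+p$ we have $\tau_k^2\ge\sigma_{k+1}^2=p+1$, so both bounds in (1.1) are at least $\sqrt{\ell+1}$. Even with the best split, they exceed the expected error by a factor of at least $\sqrt{H_{\ell+1}/2}$, which tends to infinity.

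## 6 Conclusion

Without the power scheme, the expected projection error of the randomized quaternion SVD lies between $N(\rho)$ and $4N(\rho)$, on every matrix of rank greater than $\ell$ and in every unitarily invariant norm. With the same singular values and the same number of samples, it never exceeds the expected complex or real error. Both facts rest on the convex ordering of the $\beta$-corners process.

We do not claim that the constants in Theorem 2 are optimal. We also leave open whether the three fields are ordered in the same way under the power scheme, where Lemma 2 no longer applies.

## References

1. Q. Liu, S. Ling, Z. Jia, Randomized quaternion singular value decomposition for low-rank approximation, arXiv:2011.03368.
2. N. Halko, P.-G. Martinsson, J. A. Tropp, Finding structure with randomness, *SIAM Rev.* 53 (2011), 217–288.
3. C. Chang, Y. Yang, Randomized large-scale quaternion matrix approximation: practical rangefinders and one-pass algorithm, arXiv:2404.14783.
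4. S. Ahmadi-Asl, M. Nobakht Kooshkghazi, V. Leplat, Pass-efficient randomized algorithms for low-rank approximation of quaternion matrices, arXiv:2507.13731.
5. R. Witten, E. Candès, Randomized algorithms for low-rank matrix factorizations: sharp performance bounds, *Algorithmica* 72 (2015), 264–281.
6. E. N. Epperly, R. J. Webber, Sharp analysis of sketched least squares and randomized low-rank approximation, arXiv:2605.19096.
7. M. Dereziński, F. Liang, Z. Liao, M. W. Mahoney, Precise expressions for random projections: low-rank approximation and randomized Newton, *NeurIPS* (2020).
8. D. Akhtiamov, R. Ghane, B. Hassibi, A precise performance analysis of the randomized singular value decomposition, preprint (2025).
9. V. Gorin, A. W. Marcus, Crystallization of random matrix orbits, *Int. Math. Res. Not.* (2020), 883–913; arXiv:1706.07393.
10. G. Letac, M. Piccioni, Dirichlet curves, convex order and Cauchy distribution, *Bernoulli* 24 (2018), 1–29.
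11. J. Baslingker, Stochastic domination in beta ensembles, arXiv:2304.09236.
12. J. Pitman, Coalescents with multiple collisions, *Ann. Probab.* 27 (1999), 1870–1902.
13. J. Bertoin, J.-F. Le Gall, Stochastic flows associated to coalescent processes, *Probab. Theory Related Fields* 126 (2003), 261–288.
14. F. Zhang, Quaternions and matrices of quaternions, *Linear Algebra Appl.* 251 (1997), 21–57.
15. R. Bhatia, *Matrix Analysis*, Springer, 1997.
16. P. J. Forrester, *Log-Gases and Random Matrices*, Princeton University Press, 2010.
17. A. Deshpande, L. Rademacher, S. Vempala, G. Wang, Matrix approximation and projective clustering via volume sampling, *Theory Comput.* 2 (2006), 225–247.
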